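# Leave-One-Machine-Out Cross-Validation for Distributed Quantile Regression Breaks Down at $\sqrt n$ Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, and Wu tune their communication-efficient penalized quantile regression by a cross-validation whose folds are the machines. This article determines when that rule works. With $k$ machines holding $n$ observations each, the criterion has a sharp threshold. If $k/\sqrt n\to0$, it equals the training loss plus the Akaike-type penalty, as centralized cross-validation does. If $k/\sqrt n\to\infty$, the penalty disappears and the least regularized candidate is selected, although each candidate fit is still asymptotically equivalent to its centralized counterpart. In growing dimension, more data can then do harm. For a quantile regressogram with constant signal and $k=n^\gamma$, $0<\gamma<2/3$, the cross-validated fit has squared error $n^{-3/2+|\gamma-1/2|+o_p(1)}$. We also give a criterion that is correct on both sides of the threshold and needs only one additional scalar from each worker.

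## 1. Introduction

Large datasets are often stored on many machines, and communication between them is expensive. The surrogate likelihood method of Wang et al. [2] and Jordan et al. [3] lets one master machine minimize its own loss, corrected by gradients from the workers. Wang and Lian [4] and Hu, Li, and Wu [1] applied it to penalized quantile regression using subgradients, and Tan et al. [5] developed a smoothed version. The guarantees in these papers concern prescribed penalty levels. To choose the level from data, formula (19) of [1] holds out each machine in turn and refits on the others. We ask whether this gives the same answer as cross-validating the centralized estimator.

Earlier work suggests that it should. Stone [6] showed that leave-one-out cross-validation is equivalent to Akaike's criterion for smooth likelihoods, and Shao [7] treated larger deleted sets in linear models. Wilson et al. [8] justified a one-step approximation for smooth losses with nonsmooth penalties. Deleting a single observation is known to be unreliable for medians [9, 10]. However, Shao and Wu [10] showed that the jackknife for a quantile recovers when many more than $\sqrt N$ of the $N$ observations are deleted, and a machine is that large whenever $k=o(n)$.

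For distributed data, Xu et al. [11] proved the optimality of a generalized cross-validation for averaged kernel ridge regression. The closest work is that of Yu et al. [12], who proposed a different cross-validation for surrogate estimators with smooth losses. Their theorems use prescribed penalty levels. To our knowledge, the criterion of [1] has not been analyzed.

Here, we show that it fails once $k$ passes the order $\sqrt n$. The master solves a linear program, whose solution is piecewise constant in the transmitted gradient, with pieces of width about $1/n$. Deleting a worker changes that gradient by about $1/(k\sqrt n)$. When $k\gg\sqrt n$, the fit usually does not move, so each worker validates exactly the estimate it would have helped to train. The main difficulty is that later rounds evaluate the same linear program at points chosen from the same data. We control this dependence and obtain the threshold without logarithmic factors.

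Section 2 defines the criterion, and Section 3 presents a replacement. Section 4 gives the results in fixed dimension, which is the setting of the theory in [1]. Section 5 measures the damage in growing dimension. Section 6 concludes, and all proofs are in the Appendix.

## 2. Cross-Validation for Penalized Distributed Quantile Regression

Machine $\mathcal M_j$, $1\le j\le k$, stores $(x_{ji},y_{ji})\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, and $N=nk$. Fix $\tau\in(0,1)$ and $\xi\in[\tau-1,\tau]$. Let $\rho(u)=u(\tau-1_{\{u\le0\}})$, and let $\psi(u)$ equal $\tau-1$, $\xi$, $\tau$ for $u<0$, $u=0$, $u>0$, respectively. Define
$$
L_j(\beta)=\frac1n\sum_{i}\rho(y_{ji}-x_{ji}^\top\beta),\qquad 
\nabla L_j(\beta)=-\frac1n\sum_ix_{ji}\psi(y_{ji}-x_{ji}^\top\beta).
$$
Their averages over $j$ are $L_N$ and $\nabla L_N$. The penalty is $P(\beta)=\lambda\sum_lw_l|\beta_l|$.

Let $\Phi(g)$ be the lexicographically smallest minimizer of $L_1(\beta)+P(\beta)+g^\top\beta$. If the set of minimizers is empty or unbounded, put $\Phi(g)=0$. Algorithm 2 of [1], with each master problem solved exactly, is
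$$
\beta^0=\Phi(0),\qquad g^t=\nabla L_N(\beta^t)-\nabla L_1(\beta^t),\qquad\beta^{t+1}=\Phi(g^t).\tag{1}
$$
Its output after $T$ rounds is $\widetilde\beta=\beta^T$.

Let $\widetilde\beta^{(j)}$ be the output when $\mathcal M_j$ is omitted. That algorithm uses the first machine as master, so we take $\mathcal M_1$ for $j\ge2$ and $\mathcal M_2$ for $j=1$. The criterion of [1] and the training loss are
$$
\mathrm{CV}=\sum_{j=1}^knL_j(\widetilde\beta^{(j)}),\qquad \mathrm{TR}=NL_N(\widetilde\beta).\tag{2}
$$
The centralized estimator $\widehat\beta$ minimizes $L_N+P$. We write $\mathrm{CV}_{\rm c}$ for its cross-validation score on the same folds.

## 3. Algorithm Analysis

Computing CV takes $k$ additional distributed runs for every candidate penalty. The following alternative reuses the last subgradients. It enlarges each machine's effect on the gradient until the linear program responds, and then divides by the enlargement.

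**Algorithm 1** (amplified criterion).

1. Run (1). Keep $G_j=\nabla L_j(\beta^{T-1})-\nabla L_N(\beta^{T-1})$ for $j=1,\dots,k$.
2. On the master, compute $\beta^{[j]}=\Phi(g^{T-1}-\kappa G_j)$ with $\kappa=N^{-1/4}$.
3. Broadcast $\widetilde\beta$, collect the scalars $L_j(\widetilde\beta)$, and output
$$
\mathrm{AC}=\mathrm{TR}+\frac n{k\kappa}\sum_{j=1}^kG_j^\top(\beta^{[j]}-\widetilde\beta).\tag{3}
$$

The ingredients have precedents. Ye [13] measured model complexity by perturbation, Parzen et al. [14] perturbed quantile estimating equations, and Yu et al. [12] used the spread of machine gradients for inference.

## 4. Asymptotic Properties

We assume that the observations are independent copies of $(x,y)$, where $y=x^\top\beta_0+\varepsilon$ and $\Pr(\varepsilon\le0\mid x)=\tau$. The dimension $p$ is fixed, and limits are taken as $n\to\infty$. We impose the following conditions, with $K$ a constant.

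**C1.** $\|x\|\le K$, and the conditional density $f(\cdot\mid x)$ of $\varepsilon$ is bounded by $K$ and $K$-Lipschitz.

**C2.** $H=\mathrm E[f(0\mid x)xx^\top]$ and $\Sigma=\tau(1-\tau)\mathrm E[xx^\top]$ are positive definite.

**C3.** The levels $\lambda w_l\in[0,\infty)$ are nonrandom or are functions of the data on $\mathcal M_1$, and they are the same in all folds. Moreover, $\sqrt N\lambda w_l\le K$ whenever $\beta_{0l}\ne0$.

**C4.** $k\to\infty$, $k\le n^\gamma$, and $T\ge T_0$, for constants with $\gamma<1-2^{-T_0}$.

*Remark 1.* Condition C3 does not restrict the levels on the null coordinates, so it allows adaptive weights computed on the master. Under C4, two rounds allow every $\gamma<3/4$.

Let $A$ be the support of $\widetilde\beta$, and let $H_A,\Sigma_A$ be the corresponding principal submatrices. The Akaike-type penalty for the active set is $\operatorname{tr}(H_A^{-1}\Sigma_A)$; compare [6, 15]. The first assertion below is of a familiar kind. It shows that the estimator itself works throughout the range considered.

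**Theorem 1** (benchmark and repair). *Under C1–C4, $\sqrt N(\widetilde\beta-\widehat\beta)=o_p(1)$, and both $\mathrm{CV}_{\rm c}$ and $\mathrm{AC}$ equal*
$$
\mathrm{TR}+\operatorname{tr}(H_A^{-1}\Sigma_A)+o_p(1).
$$

**Theorem 2** (threshold). *Suppose that C1–C4 hold and $T$ is fixed.*

*(a) If $k/\sqrt n\to0$, then $\mathrm{CV}=\mathrm{TR}+\operatorname{tr}(H_A^{-1}\Sigma_A)+o_p(1)$.*

*(b) If $k/\sqrt n\to\infty$, then $\mathrm{CV}=\mathrm{TR}+o_p(1)$.*

**Corollary 1** (selection). *In case (b), let $\beta_0\ne0$ and let the weights be fixed and positive. Among the candidates $\lambda_i=a_i/\sqrt N$, with fixed $0\le a_1<\dots<a_I$, CV selects $\lambda_1$ with probability tending to one.*

Slightly above the threshold, the degeneracy is exact, and further communication does not remove it.

**Theorem 3** (freezing). *Suppose that C1–C3 hold and $2\le k\le n$. With probability at least*
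$$
1-C(\log n)^{13p+2}\,\frac{\sqrt n}{k},
$$
*each of the $k-1$ runs that omit a worker coincides with the full run in every round $t\ge0$. The constant $C$ does not depend on $n$, $k$, or the penalty.*

## 5. Study on the Quantile Regressogram

In fixed dimension, selecting too large a model costs a constant factor. We now give a simple problem in which the cost is a power of $n$.

Let $n$ be a power of two. Every machine observes $y_{ji}=\mu+\varepsilon_{ji}$ at the design points $i/n$. The errors are independent and identically distributed with $\tau$th quantile zero. Their density is bounded and Lipschitz, with value $f_0>0$ at zero.

For each power of two $d\le n^{1/3}$, we use (1) without a penalty to fit a step function on $d$ equal bins. This amounts to giving the Haar coefficients weights $0$ or $\infty$. Let $\mathrm{Err}(d)$ be the mean squared error of this fit over the design points, and let $\widehat d$ minimize CV.

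**Theorem 4** (more machines can hurt). *Let $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<2/3$. Let $T\ge T_0$, where $3\gamma/2<1-2^{-T_0}$; $T$ may grow with $n$. Put $d_0=\max(1,k^2/n)$. With probability tending to one,*
$$
d_0(\log n)^{-33}\le\widehat d\le d_0(\log n)^{48}.
$$
*Moreover,*
$$
\mathrm{Err}(\widehat d)=n^{-3/2+|\gamma-1/2|+o_p(1)}.\tag{4}
$$
*If $d$ is instead selected by $\mathrm{AC}$ or $\mathrm{CV}_{\rm c}$, then $d=O_p(1)$ and $\mathrm{Err}(d)=O_p(1/N)$.*

The candidate models do not depend on $k$. The error falls like $1/(nk)$ up to $\sqrt n$ machines and then rises like $k/n^2$. For example, $n^{0.6}$ machines give the same error exponent as $n^{0.4}$ machines. As $\gamma$ approaches $2/3$, the loss relative to Algorithm 1 approaches a factor $n^{1/3}$.

## 6. Discussion

An estimator can match the centralized fit to first order while its cross-validation score does not match the centralized score. For (1), the two scores separate at $k\asymp\sqrt n$. This is compatible with the unbiasedness of cross-validation. In the proof of Theorem 4, the contribution of a bin has positive mean, but for $d$ well below $k^2/n$ that mean is carried by rare samples.

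We have not determined the limit of CV when $k/\sqrt n$ tends to a positive constant. The results concern exact master solutions and a master that is shared by the folds. They do not cover smoothed losses or rotating masters. The experiments in [1] have $k/\sqrt n$ between 1 and 5, but they also have $p>n$, so our theorems do not apply to them directly.

## Appendix

Constants $c,C>0$ may change between occurrences, and $n$ is large. Throughout, $2\le k\le n$. Put
$$
\ell=\log n,\qquad h=\sqrt{n/k},\qquad\delta=\sqrt n/k,\qquad B=\{\beta:\|\beta-\beta_0\|\le\ell/\sqrt n\}.
$$
Let $W_j(\beta)=n\nabla L_j(\beta)-nH(\beta-\beta_0)$. For a set $J$ of $m$ machines, $W_J$ is the average of the $W_j$ over $J$, and $\overline W$ is the average over all machines. Set
$$
\zeta_j=\frac{W_j(\beta_0)}{\sqrt n},\quad Z=\frac{\overline W(\beta_0)}h,\quad V_j=\sup_B\frac{\|W_j\|}{\sqrt n},\quad U_j=1+V_j+\frac1k\sum_iV_i.
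$$
The $\zeta_j$ are independent and centered with covariance $\Sigma$, and $Z$ converges in distribution to $\mathcal N(0,\Sigma)$.

Let $\Pi(z)$ minimize $\frac n2(\beta-\beta_0)^\top H(\beta-\beta_0)+nP(\beta)+z^\top\beta$. Strong convexity and C3 give
$$
n\|\Pi(z)-\Pi(z')\|\le C\|z-z'\|,\qquad n\|\Pi(z)-\beta_0\|\le C(\|z\|+h).\tag{A.1}
$$

For $b\in B$, let $R(b)$ be the least $M\ge1$ such that, for every $r\ge1$:

- $\|W(\beta)-W(b)\|\le Mr^{2/3}$ for $W\in\{W_1,\overline W\}$ and all $\beta\in B$ with $n\|\beta-b\|\le r$;
- at most $Mr$ of the master hyperplanes $\{\beta:x_{1i}^\top\beta=y_{1i}\}$ meet the ball $n\|\beta-b\|\le r$.

The triangle inequality gives $R(b')\le CR(b)$ when $n\|b-b'\|\le\sqrt p$.

**Lemma A.1** (fluctuations). *For fixed $b\in B$, $r>0$, and $s\ge1$, with probability at least $1-Ce^{-s}$,*
$$
\sup_{\beta\in B,\ n\|\beta-b\|\le r}\|W_J(\beta)-W_J(b)\|\le C\Big(\sqrt{\frac{rs}m}+\frac sm+\frac{r\ell}{\sqrt n}\Big).\tag{A.2}
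$$
*Also, $\Pr(V_j>C\sqrt s)\le Ce^{-s}$ and $\Pr(R(b)>M)\le Ce^{-cM}$.*

*Proof.* We use the following consequence of [16, Theorems 2.6.7 and 2.14.1] and [17]. For a VC-subgraph class of bounded index with a bounded envelope $F$, the supremum of the absolute centered sums of $n'$ independent copies is at most $C(\sqrt{n's\,\mathrm EF^2}+s)$ with probability at least $1-e^{-s}$.

Apply this, with $n'=mn$, to the coordinates of $x\{\psi(y-x^\top\beta)-\psi(y-x^\top b)\}$. Their envelope $K1\{|y-x^\top b|\le Kr/n\}$ has second moment at most $Cr/n$. The Jacobian of $\mathrm E\nabla L_j$ is within $C\ell/\sqrt n$ of $H$ on $B$, which accounts for the last term of (A.2). The constant envelope $K$ gives the bound for $V_j$; for $s>n$ that bound is trivial.

Only $r\le2\ell\sqrt n$ matters, and there the right side of (A.2) is at most $C(\sqrt{rs}+s)$. Taking $r=2^i$ and $s=cM2^{i/3}$ and summing over $i\ge0$ handles the first requirement on $R(b)$. The hyperplane count is binomial with mean at most $Cr$, so Chernoff's bound at the same radii handles the second. ∎

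In particular, the $U_j$ have bounded moments of all orders, and $\max_jU_j=O_p(\sqrt{\log k})$.

Call a worker observation *far* if $|\varepsilon|>K\ell/\sqrt n$. Union bounds over a net of mesh $1/N$ and dyadic radii, together with Hoeffding's inequality, give an event $\mathcal E$ of probability at least $1-Cn^{-5}$ with the following properties. For $m\in\{1,k-1,k\}$, all $\beta,\beta'\in B$, and $r=n\|\beta-\beta'\|$,
$$
\|W_J(\beta)-W_J(\beta')\|\le C\Big(\sqrt{\frac{r\ell}m}+\frac\ell m+\frac{r\ell}{\sqrt n}\Big)\le C(\sqrt{r\ell}+\ell),\tag{A.3}
$$
and $\|W_J(\beta_0)\|\le C_0\sqrt{n\ell/m}$. Also, $\sup_BR\le C_0\ell$, and at least $N/4$ observations are far. It follows that $\max_jU_j\le C\sqrt\ell$. All pathwise estimates below are made on $\mathcal E$.

**Lemma A.2** (localization). *If $n\|g\|\le C\sqrt{n\ell}$, then $\Phi(g)\in B$, it is a vertex of the arrangement of master and coordinate hyperplanes, and*
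$$
\Phi(g)=\Pi\big(ng+W_1(\Phi(g))+O(1)\big).\tag{A.4}
$$
*All iterates of the full run and of the folds lie in $B$. Under C4, the distributed and centralized fits on any set $J$ of $k$ or $k-1$ machines have the form*
$$
\Pi\big(W_J(\beta_0)+O(hn^{-c})\big).\tag{A.5}
$$

*Proof.* On the boundary of $B$, a subgradient of $n(L_1+P+g^\top\cdot)$ has outward radial component at least $c\ell\sqrt n-C\sqrt{n\ell}>0$. Hence the minimizers form a nonempty compact subset of $B$. The lexicographic minimizer is an extreme point of this set. It is therefore a vertex, since otherwise the objective would be affine on a short segment centered at it.

Almost surely, at most $p$ residuals vanish at any $\beta$. Every element of $n\partial L_1(\beta)$ is thus within $pK$ of $n\nabla L_1(\beta)$, and the optimality condition is (A.4). A run on $J$ has $ng^t=(W_J-W_1)(\beta^t)$, so it stays in $B$ by induction. In the first fold, $W_2$ replaces $W_1$. Likewise, the centralized fit $\widehat\beta_J$ lies in $B$ and satisfies
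$$
\widehat\beta_J=\Pi\big(W_J(\widehat\beta_J)+O(1/k)\big).\tag{A.6}
$$

Put $r_t=n\|\beta^t-\beta_0\|$. By (A.3) and (A.4), $\beta^{t+1}=\Pi(z)$ with
$$
\|z-W_J(\beta_0)\|\le C\big(\sqrt{\ell r_t}+\sqrt{\ell r_{t+1}}+\ell\big).
$$
Under C4, (A.1) gives $r_{t+1}\le C(h\sqrt\ell+\sqrt{\ell r_t})$. Hence $r_t\le C(h\sqrt\ell+\ell n^{2^{-t-1}})$, uniformly in $t$. The error in the last round is at most $C\ell(\sqrt h+n^{2^{-T-1}})$. This is $O(hn^{-c})$, since $h\ge n^{(1-\gamma)/2}$ and $1-\gamma>2^{-T_0}$. For (A.6), use the same estimate with $r_t=r_{t+1}=n\|\widehat\beta_J-\beta_0\|$. ∎

We record some consequences under C4. Let $u=\sqrt N(\beta-\beta_0)$ and $\Omega(u)=\frac12u^\top Hu+Z^\top u$. Integrating the subgradient along a segment and using (A.3) gives
$$
NL_N(\beta)-NL_N(\beta_0)=\Omega(u)+O(n^{-c})\qquad(\|u\|\le C\sqrt\ell).\tag{A.7}
$$
Put $\epsilon_n=\ell n^{-1/4}+(1+\|Z\|)/\sqrt k=o_p(1)$. Uniformly on $B$,
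$$
W_j-\overline W=\sqrt n\,(\zeta_j+O(\epsilon_n)).\tag{A.8}
$$
Write $\mathrm{CV}-\mathrm{TR}=\sum_j\Gamma_j$, where $\Gamma_j=nL_j(\widetilde\beta^{(j)})-nL_j(\widetilde\beta)$, and let $\Delta_j=\widetilde\beta^{(j)}-\widetilde\beta$. By (A.1) and (A.5), the segment between these two fits satisfies $\sqrt n\|\beta-\beta_0\|\le C(\epsilon_n+U_j/k)$. Also $\epsilon_n\le CU_j$. Integration along the segment gives
$$
\Gamma_j=\sqrt n\,(\zeta_j+O(\epsilon_nU_j))^\top\Delta_j,\qquad|\Gamma_j|\le C\sqrt n\,U_j\|\Delta_j\|.\tag{A.9}
$$
The same holds for the centralized fits. Finally, (A.5) gives $n\|\Delta_1\|\le C(\delta U_1+h)$, so
$$
|\Gamma_1|\le CU_1^2/\sqrt k.\tag{A.10}
$$

For $a\le C\sqrt{n\ell}$, an *$a$-perturbed run* is a sequence
$$
b^0=\beta^0,\qquad b^{t+1}=\Phi\big(\{(\overline W-W_1)(b^t)+e_t\}/n\big),\qquad\|e_t\|\le a.
$$
It stays in $B$. Fold $j\ge2$ is such a run, with
$$
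e_t=\frac{(\overline W-W_j)(b^t)}{k-1},\qquad a=C\delta U_j.\tag{A.11}
$$

**Lemma A.3** (stability). *Suppose that $R(\beta^t)\le M$ for $1\le t\le s$. For these $t$, every $a$-perturbed run satisfies $n\|b^t-\beta^t\|\le C(a+M^3)$. The arguments of $\Pi$ that represent $b^t$ and $\beta^t$ in (A.4) differ by*
$$
e_{t-1}+O\big(M(a+M^3)^{2/3}\big).
$$

*Proof.* Let $\nu_t=n\|b^t-\beta^t\|$, so that $\nu_0=0$. In round $t+1$ the arguments differ by
$$
e_t+O\big(M(1+\nu_t)^{2/3}+M(1+\nu_{t+1})^{2/3}\big).
$$
No bound on $R(\beta^0)$ is needed, because the starting points agree. By (A.1) and Young's inequality,
$$
\nu_{t+1}\le C(a+M^3)+\nu_t/3.\tag{A.12}
$$
Both claims follow. ∎

We next isolate the randomness that locates the run. Let $\mathcal F$ be generated by the master's data, the indices of the far observations, and the values of the other worker observations. A far observation has a residual of constant sign on $B$. Therefore $\Phi$, $R$, and
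$$
D(\beta)=\overline W(\beta)-\overline W(\beta_0)-W_1(\beta),\qquad\beta\in B,
$$
are $\mathcal F$-measurable. Given $\mathcal F$, the full run is a function of $z=\overline W(\beta_0)$ alone:
$$
ng^t(z)=z+D(\beta^t(z)),\qquad\beta^{t+1}(z)=\Phi(g^t(z)).
$$

Let $\mathcal E'\supset\mathcal E$ be the $\mathcal F$-measurable event that retains the requirements on $W_1$, on the increments of $\overline W$, on $R$, and on the number of far observations. For a given $M$, put
$$
\mathcal D=\{z:\|z\|\le h\min(M,C_0\sqrt\ell)\}.
$$
On $\mathcal E'$, the runs from $z\in\mathcal D$ stay in $B$, and (A.4) and Lemma A.3 apply to them. The run from $z'$ is a $\|z-z'\|$-perturbation of the run from $z$.

Esseen's inequality [18] states that a random vector in $\mathbb R^p$ with characteristic function $\varphi$ falls in any given ball of radius $r$ with probability at most $C_pr^p\int_{\|v\|\le1/r}|\varphi(v)|\,dv$. Given $\mathcal F$, the vector $k\overline W(\beta_0)$ is a constant plus a sum of independent, identically distributed bounded vectors. On $\mathcal E'$ there are at least $N/4$ summands. Their covariance tends to $\Sigma$, so $|\varphi(v)|\le e^{-cN\|v\|^2}$ for $\|v\|\le c$. Hence, on $\mathcal E'$,
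$$
\sup_z\Pr\big(\|\overline W(\beta_0)-z\|\le r\mid\mathcal F\big)\le C(r/h)^p\qquad(r\ge1/k).\tag{A.13}
$$

**Lemma A.4** (margin). *Let $M\ge1$ and $1/k\le\eta\le1$.*

*(a) Consider the event that $\mathcal E$ holds, $\|Z\|\le M$, $R(\beta^t)\le M$ for $1\le t\le s$, and some $\eta$-perturbed run differs from the full run by round $s$. Its probability is at most $CsM^{13p}\eta$.*

*(b) The probability that $\mathcal E$ holds and some $\eta$-perturbed run ever differs from the full run is at most $C\ell^{13p+1}\eta$.*

*Proof.* (a) Condition on $\mathcal F$, on $\mathcal E'$, and cover $\mathcal D$ by $C(hM)^p$ unit cubes. We need only consider cubes containing a point $z_*\in\mathcal D$ with $R(\beta^t(z_*))\le M$ for $1\le t\le s$.

Every $\eta$-perturbed run from a point of $\mathcal D$ in such a cube is a $(1+\sqrt p)$-perturbation of the run from $z_*$. By Lemma A.3, its $t$th term lies within $CM^3/n$ of $\beta^t(z_*)$. At most $CM^4$ master and coordinate hyperplanes meet this ball. The term therefore belongs to a set $\mathcal V_t$ of at most $CM^{4p}$ vertices in $B$. Put $\mathcal V_0=\{\beta^0\}$.

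Let $F=n(L_1+P)$. For $t<s$, $v\in\mathcal V_t$, and distinct $v',v''\in\mathcal V_{t+1}$, consider the nonconstant affine function
$$
z\mapsto F(v')-F(v'')+(z+D(v))^\top(v'-v'').\tag{A.14}
$$
Suppose that the run from $z$ and a perturbation of it first separate by moving from $v$ to $v'$ and $v''$, respectively. By optimality, (A.14) is nonpositive at $z$ and nonnegative at $z+e_t$. Thus $z$ is within $\eta$ of one of at most $CsM^{12p}$ hyperplanes.

Inside the cube, each such neighborhood is covered by $C\eta^{1-p}$ balls of radius $\eta$. By (A.13), it has conditional probability at most $C\eta h^{-p}$. Summing over hyperplanes and cubes proves (a).

(b) Take $M=C_0\ell$, so that $R\le M$ on all of $B$. Then (A.12) also holds for runs with different starting points in $B$. Apply it with $a=0$ to the run from $z_*$ and any time shift of that run. Since $\nu_0\le2\ell\sqrt n$, all terms after $t_0=\lceil\ell\rceil$ lie within $CM^3/n$ of $\beta^{t_0}(z_*)$. One vertex set therefore serves for all $t\ge t_0$, and the count in (a) applies with $s=t_0+1$. ∎

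The next lemma removes the logarithms. It shows that the iterates avoid irregular points, even though they are chosen from the same data.

**Lemma A.5** (regularity along the run). *Let $T$ be fixed, suppose that $\Lambda=\max(\delta,1/\delta)\to\infty$, and put $M=(\log\Lambda)^2$. Then $\max_{1\le t\le T}R(\beta^t)\le M$ with probability tending to one.*

*Proof.* By (A.1) and (A.4), $n\|\beta^t-\beta_0\|\le C\sqrt n\,U_1$ for all $t\ge0$. Apply (A.2) at $b=\beta_0$, with $r$ a large multiple of $\sqrt n$. The increments of $W_1$ and $\overline W$ between $\beta_0$ and the iterates are then $O_p(n^{1/4})$. Using (A.4) again gives $n\|\beta^t-\beta_0\|=O_p(h+n^{1/4})$ for $1\le t\le T$. Since $n^{1/4}=h/\sqrt\delta\le h\sqrt\Lambda$, with probability tending to one these iterates lie within $h\Lambda/n$ of $\beta_0$, and $\overline W(\beta_0)\in\mathcal D$.

Cover this part of $B$ by grid cubes $Q$ of side $1/n$, and fix nonrandom points $c_Q\in Q\cap B$. At most $C(h\Lambda)^{p-q}$ of the cubes meet exactly $q$ coordinate hyperplanes. Fix such a cube and $0\le t<T$. On $\mathcal E'$, define
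$$
\mathcal D_{t,Q}=\{z\in\mathcal D:\ R(\beta^s(z))\le M\text{ for }1\le s\le t,\ \ \beta^{t+1}(z)\in Q\}.
$$
For $z,z'$ in this set, Lemma A.3 and Young's inequality give
$$
\|ng^t(z')-ng^t(z)-(z'-z)\|\le\tfrac12\|z'-z\|+CM^3.\tag{A.15}
$$
In particular, the image of $\mathcal D_{t,Q}$ under $ng^t$ has diameter at most $ChM^3$.

By optimality, $-ng^t(z)\in n\partial L_1(\beta)+n\partial P(\beta)$ for some $\beta\in Q$. Over $Q$, the elements of $n\partial L_1$ vary by at most $CR(c_Q)$. The $l$th coordinate of $\partial P$ is constant unless $Q$ meets $\{\beta_l=0\}$. The image is therefore covered by $CR(c_Q)^p(hM^3)^q$ unit balls. By (A.15), the preimage of each ball in $\mathcal D_{t,Q}$ has diameter at most $CM^3$. Hence (A.13) yields
$$
\Pr\big(\overline W(\beta_0)\in\mathcal D_{t,Q}\mid\mathcal F\big)\le CR(c_Q)^pM^{6p}h^{q-p}.
$$

Suppose that $t+1$ is the first positive index at which $R$ exceeds $M$. The cube containing $\beta^{t+1}$ then has $R(c_Q)\ge cM$, which is an $\mathcal F$-measurable condition. Summing over $t$ and $Q$ and using Lemma A.1 bounds the remaining probability by
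$$
CT\Lambda^pM^{6p}\max_Q\mathrm E\big[R(c_Q)^p;\,R(c_Q)\ge cM\big]\le CT\Lambda^pM^{7p}e^{-cM}\to0.\qquad∎
$$

**Lemma A.6** (linearization). *Let $k\to\infty$, $z=hZ+o_p(h)$, and $a\max_jU_j=o_p(h)$ with $a>0$. Suppose that $z_j-z=-a(\zeta_j+o_p(1)U_j)$. Here and below, the $o_p(1)$ terms are uniform in $j$. With probability tending to one, $\Pi(z)$ and $\Pi(hZ)$ have the same support $A$, and*
$$
\frac n{ka}\sum_j(\zeta_j+o_p(1)U_j)^\top\{\Pi(z_j)-\Pi(z)\}=\operatorname{tr}(H_A^{-1}\Sigma_A)+o_p(1).
$$
*The index $j=1$ may be omitted.*

*Proof.* For each sign vector, with support $A$, the optimality equations on $A$ define an affine candidate for $\Pi$. Its derivative is $-H_A^{-1}/n$, padded with zeros. The candidate is valid where at most $2p$ nonconstant affine inequalities hold. Thus the sign vector of $\Pi$ is locally constant outside at most $2p3^p$ hyperplanes, and these depend only on $\mathcal M_1$.

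Up to $o_p(1)$, the vector $Z$ is a normalized sum of bounded terms independent of $\mathcal M_1$. The Berry–Esseen bound, applied along each normal, shows that the distance from $hZ$ to these hyperplanes, divided by $h$, is bounded away from zero in probability. So $hZ$, $z$, and all $z_j$ lie in one affine piece with probability tending to one.

The left side then equals $k^{-1}\sum_j\{\zeta_{j,A}^\top H_A^{-1}\zeta_{j,A}+o_p(1)U_j^2\}$. The claim follows because $k^{-1}\sum_j\zeta_j\zeta_j^\top\to\Sigma$ in probability and $k^{-1}\sum_jU_j^2=O_p(1)$. ∎

*Proof of Theorem 1.* The first assertion follows from (A.1) and (A.5). By (A.7), we also have $NL_N(\widehat\beta)=\mathrm{TR}+O(n^{-c})$.

For the $j$th centralized fold, put $\nu=n\|\widehat\beta^{(j)}-\widehat\beta\|$. The two arguments in (A.6) differ by
$$
\frac{(\overline W-W_j)(\widehat\beta^{(j)})}{k-1}+\overline W(\widehat\beta^{(j)})-\overline W(\widehat\beta)+O(1/k).
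$$
Use (A.3) with $m=k$, and note that $\ell/k=\delta\ell/\sqrt n$. Everything after the first term is then $O(\ell n^{-1/4}(\nu+\delta))$. Hence $\nu\le C\delta U_j$, and by (A.8) the difference is $-\delta(\zeta_j+O(\epsilon_nU_j))$. Since $\delta/h=k^{-1/2}$ and $n/(k\delta)=\sqrt n$, Lemma A.6 with $a=\delta$ and (A.9) give the result for $\mathrm{CV}_{\rm c}$.

For AC, note that $\kappa\sqrt n=\sqrt h$, and $\sqrt n\,G_j=\zeta_j+O(\epsilon_n)$ by (A.8). The point $\beta^{[j]}$ ends a run that is perturbed only in its last round, by $-n\kappa G_j$. Lemma A.3 with $M=C_0\ell$ shows that its argument differs from that of $\widetilde\beta$ by
$$
-\sqrt h\,\big\{\zeta_j+O\big((\epsilon_n+\ell^3h^{-1/6})U_j\big)\big\}.
$$
Lemma A.6 with $a=\sqrt h$ completes the proof. ∎

*Proof of Theorem 2.* Take $M$ from Lemma A.5. By (A.10), $\Gamma_1=o_p(1)$.

(a) Here $\delta\to\infty$ and $M=(\log\delta)^2$, so $M(\delta U_j+M^3)^{2/3}=o(\delta)U_j$. By (A.8), (A.11), and Lemma A.3, the arguments representing $\widetilde\beta^{(j)}$ and $\widetilde\beta$ differ by $-\delta(\zeta_j+o_p(1)U_j)$ for $j\ge2$. Now apply (A.9) and Lemma A.6 with $a=\delta$.

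(b) Here $\delta\to0$. Apply Lemma A.4(a) with $\eta=\sqrt\delta\ge1/k$, noting that $M^{13p}\sqrt\delta\to0$. With probability tending to one, (A.11) gives $\Delta_j=0$ for every $j\ge2$ with $U_j\le c\delta^{-1/2}$. For the other $j\ge2$, Lemma A.3 gives $n\|\Delta_j\|\le CM^3U_j$. By (A.9),
$$
\sum_{j\ge2}|\Gamma_j|\le\frac{CM^3}{\sqrt n}\sum_jU_j^2\,1\{U_j>c\delta^{-1/2}\}\le CM^3\delta\cdot\frac1k\sum_jU_j^6=o_p(1).\qquad∎
$$

*Proof of Corollary 1.* As in Knight and Fu [19], put
$$
\pi(u)=\sum_{\beta_{0l}\ne0}w_l\operatorname{sgn}(\beta_{0l})u_l+\sum_{\beta_{0l}=0}w_l|u_l|,
$$
and let $u_i$ minimize $\Omega+a_i\pi$. Theorem 2(b), (A.5), and (A.7) give $\mathrm{CV}(\lambda_i)=NL_N(\beta_0)+\Omega(u_i)+o_p(1)$.

For $i>1$, the optimality equation in a nonnull coordinate shows that $u_i\ne u_1$. Adding the two strict optimality inequalities gives $\pi(u_i)<\pi(u_1)$, and then $\Omega(u_1)<\Omega(u_i)$. The gap is a positive continuous function of $Z$, and $Z$ is tight. ∎

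*Proof of Theorem 3.* On $\mathcal E$, every fold $j\ge2$ is an $\eta$-perturbed run with $\eta=C\delta\sqrt\ell\ge1/k$. If $\eta>1$, the assertion is trivial. Otherwise, apply Lemma A.4(b) and use $\Pr(\mathcal E^c)\le Cn^{-5}\le C\delta$. ∎

*Proof of Theorem 4.* For each $d$, the algorithm splits into $d$ independent copies of the problem with $p=1$, $x=1$, $\lambda=0$, and local sample size $n'=n/d\ge n^{2/3}$. These satisfy C1–C4, because $k\le(n')^{3\gamma/2}$. There are at most $2n^{1/3}$ bins in all, so their events $\mathcal E$ hold simultaneously with probability tending to one. On these events, $\epsilon_{n'}=O(n^{-c})$. We subtract the common quantity $\sum_{j,i}\rho(\varepsilon_{ji})$ from every criterion.

Put $\sigma^2=\tau(1-\tau)$, and let $S_d$ be the sum of the values $Z^2$ over the $d$ bins. By (A.5) and (A.7), uniformly in $d$,
$$
N\,\mathrm{Err}(d)=\frac{S_d}{f_0^2}+O(dn^{-c}),\qquad\mathrm{TR}(d)=-\frac{S_d}{2f_0}+O(dn^{-c}).\tag{A.16}
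$$
The quantity $S_d$ is the squared norm of the projection of $(\psi(\varepsilon_{ji}))$ on the $d$-bin step functions, so it is nondecreasing in $d$. Also, $S_1$ converges in distribution to $\sigma^2\chi_1^2$. For fixed $\epsilon>0$, Chebyshev's inequality, summed over powers of two, gives
$$
\Pr\big(|S_d-\sigma^2d|>\epsilon d\text{ for some }d\ge d_1\big)\le C/(\epsilon^2d_1).\tag{A.17}
$$

*(1) The criteria AC and $\mathrm{CV}_{\rm c}$.* Both are sums over bins. Within a bin, $\Pi$ is affine, and the remainders in the proof of Theorem 1 are $O(n^{-c})$.

One adjustment is needed for AC. In a bin, its perturbation has size $a=\kappa\sqrt{n'}=(n/k)^{1/4}d^{-1/2}$ if $\kappa=N^{-1/4}$ uses the total sample size. Algorithm 1 is to be applied here to each bin separately, with that bin's sample size, so that $\kappa=(N/d)^{-1/4}$ and $a=(n'/k)^{1/4}$, as in the proof of Theorem 1. This binwise sum is the criterion AC of Theorem 4.

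Bernstein's inequality gives $k^{-1}\sum_j\zeta_j^2=\sigma^2+O(n^{-c})$ in all bins, with probability tending to one. Both criteria therefore equal $(\sigma^2d-S_d/2)/f_0+O(dn^{-c})$. By (A.17), their minimizers are $O_p(1)$, and (A.16) gives the error bound.

*(2) The lower bound on $\widehat d$.* This is trivial for $\gamma\le1/2$. For $\gamma>1/2$, let $d_-$ be the largest power of two not exceeding $d_0\ell^{-32}$. Call a bin *frozen* if the conclusion of Theorem 3 holds in it. The probability that some bin of some model $d\le d_-$ is not frozen is at most
$$
\sum_{d\le d_-}d\cdot C\ell^{15}\frac{\sqrt{n/d}}k\le\frac C\ell.
$$
Outside this event, (A.10) and (A.16) give $\mathrm{CV}(d)=-S_d/(2f_0)+O(dn^{-c})$ for all $d\le d_-$. By (A.17), $S_{d_-}-S_{d_-/2}\ge\sigma^2d_-/4$ with probability tending to one. Thus $d_-$ beats every smaller model, and $\widehat d\ge d_-$.

*(3) The upper bound on $\widehat d$.* Let $Y$ be the contribution of one bin to CV when its fold estimates are clipped to $[\mu-1,\mu+1]$. Clipping has no effect on $\mathcal E$, and always $|Y|\le n'k$.

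Each fold estimate is independent of its validation data. The population excess loss is nonnegative, and it is at least $f_0(\beta-\mu)^2/4$ near $\mu$. By (A.5), each fold satisfies $\mathrm E[(\widetilde\beta^{(j)}-\mu)^2;\mathcal E]\ge c/(n'k)$. Hence $\mathrm EY\ge c_1>0$, uniformly in $d$.

Put $\delta'=\sqrt{n'}/k$. On $\mathcal E$, combining (A.7), (A.9)–(A.11), and Lemma A.3 with $M=C_0\ell$ gives
$$
|Y|\le C\ell+\frac{C\ell^4}{\delta'}\,1\{\text{the bin is not frozen}\}.
$$
Theorem 3 and $\Pr(\mathcal E^c)\le C(n')^{-5}$ now yield
$$
\mathrm EY^2\le C\ell^{23}\big(1+k\sqrt{d/n}\big).\tag{A.18}
$$
The $d$ bins are independent. By Chebyshev's inequality, the sum of their contributions is at most $c_1d/2$ with probability at most $C\ell^{23}(d^{-1}+k/\sqrt{nd})$. Over powers of two $d\ge d_+=d_0\ell^{48}$, these bounds sum to $O(1/\ell)$. On the other hand, (A.18) gives $\mathrm{CV}(1)=o_p(d_+)$. Hence $\widehat d\le d_+$ with probability tending to one.

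*(4) The error.* If $\gamma>1/2$, then $\widehat d\ge d_-\to\infty$, and (A.16) and (A.17) give $N\,\mathrm{Err}(\widehat d)=(\sigma^2/f_0^2+o_p(1))\widehat d$. If $\gamma\le1/2$, they give
$$
S_1/f_0^2-o_p(1)\le N\,\mathrm{Err}(\widehat d)=O_p(\ell^{48}).
$$
In both cases $\mathrm{Err}(\widehat d)=(d_0/N)\,n^{o_p(1)}$, which is (4). ∎
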